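\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{teo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{hip}{Hypothesis}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{ex}{Example}[section]
\newcommand{\e}{\varepsilon}
\newcommand{\La}{\Lambda}
\newcommand{\I}{\mathcal I}
\newcommand{\re}{\operatorname{Re}}

\title{\LARGE\bf Galerkin sliding modes for the heat equation
without transversality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a heat equation with smooth data and a scalar Neumann control,
together with the sliding surface $\int\gamma Q=0$. The weight $\gamma$
vanishes like the $a$-th power of the distance from the boundary, with a
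leading coefficient that is not orthogonal to the actuator profile. The usual
transversality condition then fails, but the Galerkin models built on
eigenfunctions can still have classical sliding modes. We prove, in any
dimension, that these converge for positive times to the ideal sliding motion
if $0<a<2$. If $a>2$ they blow up, provided, when $a$ is an even integer, that
a certain boundary integral is not zero. This integral involves the mean
curvature, and when it is not zero its sign decides the case $a=2$. For a
uniform actuator and the squared distance in the plane, there is convergence
on simply connected domains and blow-up on domains with at least two holes.
Replacing the projection of $\gamma$ by its Riesz mean of order $a/2$ gives
convergence for every $a>0$.
\end{abstract}

\section{Introduction}

A variable structure controller keeps the state of a system on a chosen
surface by switching across it. In finite dimensions the basic design needs
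one structural condition, namely that the control act transversally to the
surface. The constrained motion is then given by the equivalent control
\cite{Utk}.

The equivalent control method was extended to Hilbert spaces in \cite{Orl};
for a more recent design with unbounded input operators see \cite{BMP}.
Another route, introduced by Zolezzi \cite{Zol}, is to make each
Faedo--Galerkin model slide and then pass to the limit. Levaggi \cite{Lev05}
carried it over to boundary control, under a growth hypothesis on the controls
which she relaxed in \cite{Lev13}. The application in \cite{Lev05} is the heat
equation with boundary flux $u(t)g$ and surface $\int_\Omega\gamma Q=0$. There
the condition $\int_\Gamma g\gamma\neq0$ serves to make all large Galerkin
models transversal.

The exponents of a sliding motion are zeros of a transfer function. For the
heat equation with collocated boundary input and output they are studied in
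\cite{RS}. Without collocation, truncated models are known to represent zeros
poorly and to produce spurious ones \cite{LRT,CM}. For discretisation in
\emph{time} of a finite-dimensional plant there is a precise theorem: fast
sampling creates unstable zeros when the relative degree exceeds two
\cite{AHS}. We know of no corresponding theorem for the Galerkin truncation of
a boundary control problem.

The condition $\int_\Gamma g\gamma\ne0$ is not necessary for the Galerkin
models to be transversal, because the projection of a weight that vanishes on
$\Gamma$ need not vanish there. The controllers of \cite{Lev05} can then still
be built, and they enforce exact sliding in each model. We ask whether these
motions converge. In Section \ref{sec2} we set up the problem for smooth data,
the eigenfunction basis, and weights vanishing to order $a>0$ along $\Gamma$
in a nondegenerate way, and we construct the ideal sliding motion. In Section
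\ref{sec3} we show that $a=2$ separates convergence from blow-up. When $a$ is
an even integer a second boundary integral, containing the mean curvature,
enters the result. We also give a modified discrete surface which yields
convergence for all $a>0$. In Section \ref{sec4} we apply the results to balls
and to planar domains, where the outcome can depend on the number of holes.

The tools are classical: a boundary layer expansion of the kind used for heat
content asymptotics \cite{BGS}, Karamata's Tauberian method \cite{BGT}, and a
Kuznecov-type formula for boundary values of eigenfunctions (compare
\cite{HHHZ}). The idea of locating spurious zeros through a rescaled limit
that does not depend on the plant is taken from \cite{AHS}.

\section{Setting and problem statement}\label{sec2}

Let $\Omega\subset\mathbb R^n$ be a bounded connected open set with $C^\infty$
boundary $\Gamma$ and outer normal $\nu$. We study
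\begin{equation}\label{pde}
 \partial_tQ=\Delta Q+q(x)Q\ \text{ in }\Omega,\qquad
 \partial_\nu Q=u(t)g\ \text{ on }\Gamma,
\end{equation}
with the sliding surface $S=\{y\in L^2(\Omega):\int_\Omega y\gamma=0\}$. All
data are real.

\begin{ex}
Take $\Omega=(0,1)$, $q=0$, $g(0)=1$, $g(1)=0$ and $\gamma=x(1-x)$. Then
$\int_\Gamma g\gamma=\gamma(0)=0$. The Galerkin model spanned by
$\cos j\pi x$, $0\le j\le k$, is transversal if the $k$-th partial sum of the
cosine series of $\gamma$ is not zero at $x=0$. This value is
$\sum_{l>k/2}(\pi l)^{-2}>0$. Every model therefore has a sliding mode, which
owes its transversality entirely to the truncation error.
\end{ex}

Let $d$ be the distance from $\Gamma$. Let $\kappa=-\Delta d|_\Gamma$ be the
sum of the principal curvatures, so that $\kappa=n-1$ for the unit ball. We
write $a!=\int_0^\infty t^ae^{-t}dt$. The following is assumed throughout.

\begin{hip}\label{hyp}
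We have $q\in C^\infty(\overline\Omega)$, $g\in C^\infty(\Gamma)$ and
$\gamma\in C^\infty(\Omega)$. Near $\Gamma$, $\gamma=d^a\eta$, where $a>0$ is
real and $\eta$ is smooth up to $\Gamma$. Moreover $\int_\Gamma g\eta\ne0$.
\end{hip}

Set
\begin{equation}\label{mom}
 \rho=1+\frac a2,\qquad m_0=a!\int_\Gamma g\eta,\qquad
 m_1=a!\int_\Gamma g\Big((a+1)\partial_\nu\eta+\frac a2\kappa\eta\Big).
\end{equation}
We choose the sign of $\gamma$ so that $m_0>0$.

\subsection{Variational formulation and ideal sliding}

Let $H=L^2(\Omega)$, with product $(\cdot,\cdot)$ and norm $|\cdot|$, and let
$V=H^1(\Omega)$. Products are extended bilinearly to complex functions. Put
$L=-\Delta-q$ and define $A:V\to V'$ and $b\in V'$ by
\[
 \langle Av,w\rangle=\int_\Omega(\nabla v\cdot\nabla w-qvw),\qquad
 \langle b,w\rangle=\int_\Gamma gw .
\]
Then (\ref{pde}) reads
\begin{equation}\label{abs}
 \dot y+Ay=u\,b .
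\end{equation}
A \emph{sliding motion} on $[0,t_1]$ is a solution
$y\in L^2(0,t_1;V)\cap H^1(0,t_1;V')$, with $u\in L^2(0,t_1)$, that takes its
values in $S$.

Let $(e_j)$ be an orthonormal basis of real eigenfunctions of $A$, with
eigenvalues $\lambda_1\le\lambda_2\le\dots$, and let
\[
 b_j=\langle b,e_j\rangle,\qquad c_j=(\gamma,e_j).
\]
We assume $\lambda_1\ge1$, which is no restriction by Remark \ref{shift}
below. On the sector $\Sigma=\{s\ne0:|\arg s|\le3\pi/4\}$ we have
$|s+\lambda|\ge c(|s|+\lambda)$ for all $\lambda\geq0$. Hence
$R(s)=(s+A)^{-1}$ is bounded from $V'$ to $V$, uniformly on $\Sigma$. The
transfer function from $u$ to $(y,\gamma)$ is
\[
 G(s)=(R(s)b,\gamma)=\sum_j\frac{b_jc_j}{s+\lambda_j}.
\]
Powers of complex numbers are principal values.

\begin{lem}\label{wkb}
As $s\to\infty$ in $\Sigma$,
\begin{align}
 G(s)&=m_0s^{-\rho}-m_1s^{-\rho-1/2}+O(|s|^{-\rho-1}),\label{Gas}\\
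 \langle b,R(s)b\rangle&=s^{-1/2}\int_\Gamma g^2+O(|s|^{-1}).\label{bas}
\end{align}
Formula (\ref{bas}) holds for every $g\in C^\infty(\Gamma)$.
\end{lem}

\begin{proof}
Put $p=\sqrt s$, so that $\re p\ge c|p|$. In a collar of $\Gamma$, with
$\partial_d=\nabla d\cdot\nabla$,
\[
 (p^2+L)(e^{-pd}w)=e^{-pd}\big(p(2\partial_d+\Delta d)w+Lw\big).
\]
Set $w_{-1}=0$ and define smooth functions $w_j$ in the collar by integrating
along the normals:
\[
 (2\partial_d+\Delta d)w_j=-Lw_{j-1},\qquad
 w_0|_\Gamma=g,\quad w_j|_\Gamma=\partial_dw_{j-1}|_\Gamma\ \ (j\ge1).
\]
Fix an integer $J\ge a+3$ and a smooth cutoff $\chi(d)$, supported in the
collar and equal to $1$ near $\Gamma$. The function
$w=\chi(d)e^{-pd}\sum_{j=0}^Jp^{-j-1}w_j$ satisfies $(s+L)w=O(|p|^{-J-1})$ in
$\Omega$ and $\partial_\nu w=g+O(|p|^{-J-1})$ on $\Gamma$, uniformly. Thus
$R(s)b-w=O(|p|^{-J-1})$ in $V$, and taking traces gives (\ref{bas}).

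On $\Gamma$ we have $w_1=\partial_dw_0=\kappa g/2$. The volume density in
normal coordinates is $1-\kappa d+O(d^2)$. Therefore, up to $O(|p|^{-a-4})$,
\[
 G(s)=\frac1p\int_\Gamma g\int_0^\infty e^{-pt}t^a
 \Big(\eta-t\Big(\partial_\nu\eta+\frac{\kappa\eta}2\Big)
 +\frac{\kappa\eta}{2p}\Big)dt .
\]
Evaluating the inner integral gives (\ref{Gas}).
\end{proof}

We use regions of the form
\begin{equation}\label{D}
 D=\{s:|s|\ge r_0,\ |\arg s|\le\theta\},\qquad \pi/2<\theta\le3\pi/4,
\end{equation}
with $\partial D$ oriented upwards and $r_0\ge1$ so large that
$|G(s)|\ge m_0|s|^{-\rho}/2$ on $D$. For $y_0\in H$ let
\begin{equation}\label{vY}
 v(s)=-\frac{(R(s)y_0,\gamma)}{G(s)},\qquad Y(s)=R(s)y_0+v(s)R(s)b,
\end{equation}
and define, for $t>0$,
\begin{equation}\label{ideal}
 y(t)=\frac1{2\pi i}\int_{\partial D}e^{st}Y(s)\,ds,\qquad
 u(t)=\frac1{2\pi i}\int_{\partial D}e^{st}v(s)\,ds .
\end{equation}
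Since $v$ and $Y$ are holomorphic and polynomially bounded, the integrals
converge and do not depend on $D$. We call (\ref{ideal}) the \emph{ideal
sliding motion} associated with $y_0$. It may be singular at $t=0$, and the
name is justified as follows.

\begin{prop}\label{idealprop}
\begin{enumerate}
\item[(1)] The pair (\ref{ideal}) is smooth in $t>0$, solves (\ref{abs})
there, and satisfies $y(t)\in S$.
\item[(2)] Every sliding motion on $[0,t_1]$ starting at $y_0$ coincides with
(\ref{ideal}) on $(0,t_1)$.
\item[(3)] If $y_0\in C_c^\infty(\Omega)$ and $(A^ly_0,\gamma)=0$ for
$0\le l\le\lceil\rho\rceil$, then (\ref{ideal}) is a sliding motion starting
at $y_0$ on every interval $[0,t_1]$.
\end{enumerate}
\end{prop}

\begin{proof}
Part (1) follows from $(s+A)Y=y_0+vb$, $(Y,\gamma)=0$ and
$\int_{\partial D}e^{st}ds=0$.

For (2), note first that $v$ and $Y$ are Laplace transforms of distributions
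that agree with (\ref{ideal}) for $t>0$. To see this, divide by a power of
$s$, deform the contour and differentiate. Now let $(y^*,u^*)$ be a sliding
motion, continued with $u^*=0$ after $t_1$. The function $z=(y^*,\gamma)$ is
bounded and vanishes on $[0,t_1]$, and the Laplace transforms satisfy
\[
 \hat u^*-v=\hat z/G,\qquad \hat y^*-Y=(\hat z/G)\,R(s)b .
\]
The right-hand sides are $O(|s|^\rho e^{-t_1\re s})$ for $\re s\ge r_0$. They
are therefore transforms of distributions supported in $[t_1,\infty)$.

In (3), the expansion
\begin{equation}\label{exp}
 R(s)y_0=\sum_{l=0}^{N}s^{-l-1}(-A)^ly_0+O(|s|^{-N-2})
\end{equation}
with $N=\lceil\rho\rceil$ gives $v=O(|s|^{-2})$. So $u$ is continuous up to
$t=0$ and has Laplace transform $v$, and $y$ is the solution of (\ref{abs})
with $y(0)=y_0$.
\end{proof}

\subsection{Galerkin sliding motions}

Let $\La_k\uparrow\infty$. Let $V_k$ be the span of the $e_j$ with
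$\lambda_j\le\La_k$, and $P_k$ the orthogonal projection on $V_k$. The
Galerkin model is
\begin{equation}\label{gal}
 \dot y_k+Ay_k=u_kg_k,\qquad g_k=\sum_{\lambda_j\le\La_k}b_je_j .
\end{equation}
We consider the surfaces $S_k=\{y\in V_k:(y,\gamma_k)=0\}$, where
$\gamma_k=\sum_j\psi(\lambda_j/\La_k)c_je_j$, for two choices of $\psi$:
\begin{itemize}
\item the \emph{standard scheme}, $\psi=1_{[0,1]}$, for which
$\gamma_k=P_k\gamma$ and $S_k=S\cap V_k$, as in \cite{Lev05};
\item the \emph{Riesz scheme}, $\psi(\lambda)=(1-\lambda)_+^{a/2}$.
\end{itemize}
Put
\[
 G_k(s)=(R(s)g_k,\gamma_k),\qquad
 \e_k=(g_k,\gamma_k)=\lim_{s\to+\infty}sG_k(s).
\]
The model is transversal when $\e_k\ne0$. In that case the law
$u_k=-U\e_k^{-1}\operatorname{sign}(y_k,\gamma_k)$, with
$U>|(Ay_k,\gamma_k)|$, enforces sliding on $S_k$, and the equivalent control
is $(Ay_k,\gamma_k)/\e_k$. Let $\Pi_ky=y-\e_k^{-1}(y,\gamma_k)g_k$ be the
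projection of $V_k$ on $S_k$ along the control direction. The \emph{Galerkin
sliding motion} associated with $y_0\in H$ is
\[
 y_k(t)=T_k(t)y_0:=e^{-t\Pi_kA}\Pi_kP_ky_0 .
\]
From now on $u_k$ denotes its equivalent control. If $y_0\in S_k$, this is
just the sliding motion of (\ref{gal}) starting at $y_0$.

\begin{defi}
A scheme \emph{converges} if $\e_k\ne0$ for large $k$ and, on each compact
interval of positive times, there is $C$ such that
\[
 |y_k(t)-y(t)|\le C\La_k^{-3/4}|y_0|,\qquad
 |u_k(t)-u(t)|\le C\La_k^{-1}|y_0|
\]
for all $y_0\in H$ and all large $k$. It \emph{blows up} if there is $c>0$
such that, for large $k$, $\e_k\ne0$ and the norm of $T_k(t)$ on $S_k$ is at
least $e^{c\La_kt}$ for all $t\ge0$.
\end{defi}

\begin{rem}\label{shift}
Replace $q$ by $q-\omega$ and $\La_k$ by $\La_k+\omega$. In both schemes $V_k$
and $S_k$ are unchanged, and all states and controls are multiplied by
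$e^{-\omega t}$. This is why we may assume $\lambda_1\ge1$.
\end{rem}

\section{Main results}\label{sec3}

We first determine how the signed numbers $b_jc_j$ are distributed at high
frequency. This gives a limit profile for $G_k$, whose zeros govern the
schemes.

In the next two lemmas $(\beta,M)$ stands for $(\rho,m_0)$. When $a$ is an
even integer it may also stand for $(\rho+\frac12,-m_1)$. For $\La\ge1$ let
\[
 \mu_\La=\La^{\beta-1}\sum_jb_jc_j\,\delta_{\lambda_j/\La},
 \quad\text{so that}\quad
 \int\frac{d\mu_\La(\lambda)}{\sigma+\lambda}=\La^\beta G(\La\sigma).
\]

\begin{lem}\label{sums}
We have
\begin{gather}
 \La^{-1/2}\sum_{\lambda_j\le\La}b_j^2\to\frac2\pi\int_\Gamma g^2
 \qquad(\La\to\infty),\label{kuz}\\
 |\mu_\La|((x,\infty))\le Cx^{1-\beta}\qquad(x>0,\ \La\ge1),\label{tv}\\
 \limsup_{\La\to\infty}|\mu_\La|([1-\delta,1+\delta])\le C\sqrt\delta
 \qquad(0<\delta<1/2).\label{conc}
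\end{gather}
The series $\sum b_jc_j$ converges absolutely, and its sum is zero.
\end{lem}

\begin{proof}
The Tauberian theorem for Stieltjes transforms \cite[\S1.7]{BGT} says that if
$\mu\ge0$ is a measure on $[0,\infty)$ and
$\int(s+\lambda)^{-1}d\mu\sim Ks^{-1/2}$ as $s\to+\infty$, with $K>0$, then
$\mu([0,\La])\sim(2K/\pi)\La^{1/2}$. Hence (\ref{bas}) gives (\ref{kuz}), for
every smooth $g$.

We claim that, for large $\La$,
\begin{equation}\label{ctail}
 \sum_{\lambda_j>\La}c_j^2\le C\La^{3/2-2\beta}.
\end{equation}
Let $\beta=\rho$ and $h=\La^{-1/2}$. With the cutoff of Lemma \ref{wkb}, split
$\gamma=\gamma'+\gamma''$, where $\gamma'=\chi(d/h)\gamma$. Then
$|\gamma'|^2\le Ch^{2a+1}$. The function $\gamma''$ is smooth and supported in
$\{d\ge ch\}$, and $L^N\gamma''=O(d^{a-2N})$ uniformly in $h$. For $4N>2a+1$
this gives $\La^{-2N}|A^N\gamma''|^2\le Ch^{2a+1}$, and (\ref{ctail}) follows.

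Now let $a=2r$ be even and $\beta=r+\frac32$. For $l<r$ the function
$L^l\gamma$ vanishes to second order on $\Gamma$, and $f=L^r\gamma$ is smooth
on $\overline\Omega$. By Green's formula,
\[
 \lambda_j^{r+1}c_j=(Lf,e_j)+\int_\Gamma e_j\,\partial_\nu f .
\]
Applying (\ref{kuz}) to $\partial_\nu f$ we get
$\sum_{\lambda_j\le\La}\lambda_j^{2r+2}c_j^2\le C\La^{1/2}$. Summation over
dyadic intervals gives (\ref{ctail}).

By (\ref{kuz}), (\ref{ctail}) and the Cauchy--Schwarz inequality,
$\sum_{X<\lambda_j\le2X}|b_jc_j|\le CX^{1-\beta}$. Since $\beta>1$, this
yields (\ref{tv}) and absolute convergence. The same inequality yields
(\ref{conc}), because by (\ref{kuz}) the sum of $b_j^2$ over
$|\lambda_j/\La-1|\le\delta$ is at most $(C\delta+o(1))\La^{1/2}$. Finally
$\sum b_jc_j=\lim_{s\to+\infty}sG(s)=0$.
\end{proof}

For $f$ bounded and measurable on $(0,\infty)$ and holomorphic near $0$, let
\[
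 \I_\beta[f]=\frac1{2\pi i}\int w^{-\beta}f(-w)\,dw .
\]
The path is Hankel's contour: it comes from $-\infty$ along the lower side of
the negative axis, goes round $0$ on a small circle, and returns along the
upper side. For $\sigma\in\Sigma$,
\begin{gather}
 \I_\beta\Big[\frac1{\sigma+\lambda}\Big]=\sigma^{-\beta},\qquad
 \I_\beta\Big[\frac{(1-\lambda)_+^{\beta-1}}{\sigma+\lambda}\Big]
 =\sigma^{-\beta}(1+\sigma)^{\beta-1},\label{H1}\\
 \I_\beta[f]=\frac{\sin\pi\beta}\pi\int_0^\infty f\lambda^{-\beta}d\lambda
 \quad\text{if $f=O(\lambda^N)$ at $0$, $N>\beta-1$}.\label{H2}
\end{gather}
Both identities in (\ref{H1}) are Cauchy's formula. For the second, note that
$w^{-\beta}(1+w)^{\beta-1}$ is holomorphic off $[-1,0]$ and vanishes at
infinity. Identity (\ref{H2}) follows by shrinking the circle.

\begin{lem}\label{taub}
Let $\alpha_1<\beta-1<\alpha_2$. Consider a family of functions on
$(0,\infty)$ that satisfy
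$|f|\le C\min(\lambda^{\alpha_1},\lambda^{\alpha_2})$ and are equicontinuous
on compact subsets of $(0,\infty)\setminus\{1\}$. Then, uniformly over the
family,
\[
 \int f\,d\mu_\La\to M\,\frac{\sin\pi\beta}\pi
 \int_0^\infty f\lambda^{-\beta}d\lambda\qquad(\La\to\infty).
\]
\end{lem}

\begin{proof}
Fix an integer $N>\beta$ and let $\xi=\lambda/(1+\lambda)$. Take first
$f=\xi^N(1+\lambda)^{-l}$ with $l\ge1$ an integer. This is a linear
combination of $(\sigma+\lambda)^{-1}$ and its $\sigma$-derivatives at
$\sigma=1$. By (\ref{Gas}), Cauchy's estimates and (\ref{H1}),
\[
 \int f\,d\mu_\La=\La^{\beta-\rho}
 \Big(m_0\I_\rho[f]-m_1\La^{-1/2}\I_{\rho+1/2}[f]+O(\La^{-1})\Big).
\]
If $a$ is even, then $\I_\rho[f]=0$ by (\ref{H2}). So in either case the limit
is $M\I_\beta[f]$, as required.

By Weierstrass' theorem, any $f\in C_c(0,\infty)$ can be approximated by
combinations of these functions with error at most $\delta\xi^N$, for any
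$\delta>0$. The integrals $\int\xi^Nd|\mu_\La|$ are bounded by (\ref{tv}).
Hence the conclusion holds for such $f$. By the Arzel\`a--Ascoli theorem it is
uniform on bounded equicontinuous families with a common compact support. For
the given family, (\ref{tv}) and (\ref{conc}) show that small neighbourhoods
of $0$, $1$ and $\infty$ contribute uniformly little as $\La\to\infty$. A
continuous cutoff completes the proof.
\end{proof}

Define
\[
 F(\sigma)=\sigma^\rho\int_1^\infty\frac{\lambda^{-\rho}}{\sigma+\lambda}\,
 d\lambda=\int_0^\sigma\frac{w^{a/2}}{1+w}\,dw .
\]
The first integrand has argument between $0$ and $-\arg\sigma$. Hence on
$\Sigma$, with the continuous argument that vanishes for $\sigma>0$,
\begin{equation}\label{F}
 |F(\sigma)|\asymp\frac{|\sigma|^\rho}{1+|\sigma|},\qquad
 \arg F(\sigma)\text{ lies between }\tfrac a2\arg\sigma\text{ and }
 \rho\arg\sigma .
\end{equation}

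\begin{prop}\label{profile}
Let
\[
 \Phi(\sigma)=1+\frac{\sin(\pi a/2)}\pi F(\sigma)\qquad\text{or}\qquad
 \Phi(\sigma)=(1+\sigma)^{a/2}
\]
for the standard and the Riesz scheme respectively. For every $\delta>0$ there
are $r_0$ and $k_0$ such that
\begin{equation}\label{prof}
 |s^\rho G_k(s)-m_0\Phi(s/\La_k)|\le\delta\,(1+|s|/\La_k)^{a/2}
\end{equation}
for all $k\ge k_0$ and all $s\in\Sigma$ with $|s|\ge r_0$. Moreover
$\La_k^{a/2}\e_k$ tends to $2m_0\sin(\pi a/2)/(\pi a)$ for the standard
scheme, and to $m_0$ for the Riesz scheme.
\end{prop}

\begin{proof}
Take $\beta=\rho$, $\La=\La_k$ and $s=\La\sigma$, and put
$\mathcal E[f]=\int f\,d\mu_\La-m_0\I_\rho[f]$. In both schemes (\ref{H1}) and
(\ref{H2}) give $\Phi(\sigma)=\sigma^\rho\I_\rho[\psi/(\sigma+\lambda)]$; for
the standard one, write $\psi=1-1_{(1,\infty)}$. It is therefore enough to
prove that
\begin{equation}\label{goal}
 \mathcal E\Big[\frac{\psi}{\sigma+\lambda}\Big]
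 =o\Big(\frac{1+|\sigma|^{-\rho}}{1+|\sigma|}\Big)
 \qquad\text{as }\min(\La,|s|)\to\infty .
\end{equation}
Fix an integer $N>\rho$. Solving a Vandermonde system, we write
\[
 \psi(\lambda)=\sum_{l=1}^N\frac{\omega_l}{l+\lambda}+\psi_1(\lambda),
 \qquad \psi_1=O(\lambda^N)\text{ at }0 .
\]
The functions $(1+\sigma)\psi_1/(\sigma+\lambda)$, $\sigma\in\Sigma$, satisfy
the assumptions of Lemma \ref{taub} with $\alpha_1=0$ and $\alpha_2=N-1$. So
$\psi_1$ contributes $o(1/(1+|\sigma|))$ to (\ref{goal}).

For the other terms let $E(\sigma)=\mathcal E[1/(\sigma+\lambda)]$. By
(\ref{Gas}), $|E(\sigma)|\le C|s|^{-1/2}|\sigma|^{-\rho}$. Also
\[
 \mathcal E\Big[\frac1{(l+\lambda)(\sigma+\lambda)}\Big]
 =\frac{E(\sigma)-E(l)}{l-\sigma}.
\]
For $|\sigma-l|\ge1/2$ this is at most
$C(|s|^{-1/2}|\sigma|^{-\rho}+\La^{-1/2})/(1+|\sigma|)$ in modulus. For
$|\sigma-l|<1/2$ it is $O(\La^{-1/2})$ by the maximum principle. This proves
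(\ref{goal}).

For the last assertion, divide (\ref{prof}) by $(s/\La_k)^{a/2}$ and let
$s\to+\infty$, using $F(\sigma)\sim(2/a)\sigma^{a/2}$.
\end{proof}

\begin{lem}\label{crit}
Suppose that $\e_k\ne0$ for large $k$.
\begin{enumerate}
\item[(1)] If there are $c>0$ and a region (\ref{D}) on which
$|G_k(s)|\ge c|s|^{-\rho}$ for all large $k$, the scheme converges.
\item[(2)] If there is $c>0$ such that, for large $k$, $G_k$ has a zero $s_k$
with $\re s_k\ge c\La_k$, the scheme blows up.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Taking Laplace transforms in (\ref{gal}) and in $(y_k,\gamma_k)=0$ gives
\[
 \hat y_k=R(s)P_ky_0+v_kR(s)g_k,\qquad v_k=-\frac{(R(s)y_0,\gamma_k)}{G_k(s)},
\]
where $v_k-\hat u_k$ is a constant. These rational functions have no poles in
$D$. So $y_k$ and $u_k$ are given by (\ref{ideal}) with $\hat y_k$ and $v_k$
in place of $Y$ and $v$. Since $|1-\psi(\lambda)|\le C\lambda$, Lemma
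\ref{sums} gives, uniformly on $\Sigma$,
\begin{gather*}
 \|R(s)(I-P_k)\|+|R(s)(\gamma-\gamma_k)|+|G(s)-G_k(s)|\le C\La_k^{-1},\\
 |R(s)(b-g_k)|^2\le C\sum_{\lambda_j>\La_k}b_j^2\lambda_j^{-2}
 \le C\La_k^{-3/2}.
\end{gather*}
Hence $|v_k-v|\le C|s|^{2\rho}\La_k^{-1}|y_0|$ and
$|\hat y_k-Y|\le C|s|^{2\rho}\La_k^{-3/4}|y_0|$ on $\partial D$. Integrating
against $e^{st}$ proves convergence.

(2) The function $e^{s_kt}R(s_k)g_k$ is a nonzero complex solution of
(\ref{gal}) with control $e^{s_kt}$, and its product with $\gamma_k$ is zero.
Thus $e^{s_kt}$ is an eigenvalue of $T_k(t)$ on the complexification of $S_k$.
\end{proof}

We can now answer the question posed in the Introduction.

\begin{teo}\label{main}
Let Hypothesis \ref{hyp} hold, with $m_0>0$, and consider the standard scheme.
\begin{enumerate}
\item[(1)] If $0<a<2$, it converges.
\item[(2)] If $a=2$, it converges along any subsequence on which $\e_k>0$, and
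blows up along any subsequence on which $\e_k<0$. Moreover
\[
 \La_k^{3/2}\e_k\to\frac{2m_1}{3\pi}
 =\frac4{3\pi}\int_\Gamma g\,(3\partial_\nu\eta+\kappa\eta).
\]
In particular it converges if $m_1>0$ and blows up if $m_1<0$.
\item[(3)] If $a>2$, and either $a$ is not an even integer or $m_1\ne0$, it
blows up.
\end{enumerate}
\end{teo}

\begin{proof}
\emph{The case where $a$ is not an even integer.} By Proposition
\ref{profile}, $\e_k\ne0$ for large $k$. We have $\Phi=1+KF$, where
$K=\sin(\pi a/2)/\pi\ne0$.

If $a<2$, then $K>0$ and $\rho<2$. Choose $\theta\in(\pi/2,3\pi/4]$ with
$\rho\theta<\pi$. For $|\arg\sigma|\le\theta$, (\ref{F}) gives
$|\arg F|\le\rho\theta$, and so
\[
 |\Phi(\sigma)|\ge c(1+|F(\sigma)|)\ge c'(1+|\sigma|)^{a/2}.
\]
By (\ref{prof}) with $\delta$ small, Lemma \ref{crit}(1) applies.

If $a>2$, we show that $\Phi$ has a zero $\sigma_0$ with $\re\sigma_0>0$. When
$K<0$ there is a positive one, since $F$ increases from $0$ to $\infty$ on the
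positive axis. When $K>0$ we have $a>4$, so there is $\vartheta<\pi/2$ with
$a\vartheta/2>\pi$. Consider the rectangle $-B\le\log|\sigma|\le B$,
$0\le\arg\sigma\le\vartheta$, with $B$ large. By (\ref{F}), $\log|KF|$ is
negative on its left side and positive on its right side, while $\arg F-\pi$
is negative on the bottom and positive on the top. The Poincar\'e--Miranda
theorem gives a point where $KF=-1$.

By (\ref{prof}), $(\La_k\sigma)^\rho G_k(\La_k\sigma)\to m_0\Phi(\sigma)$
locally uniformly in $\Sigma$. By Hurwitz' theorem $G_k$ has a zero
$s_k\sim\sigma_0\La_k$, and Lemma \ref{crit}(2) applies.

\smallskip
\emph{The case $a=2r$, with $r$ an integer.} Now $\Phi=1$, and we look for
zeros beyond the scale $\La=\La_k$. Since $\sum b_jc_j=0$, we have
$\e_k=-\sum_{\lambda_j>\La}b_jc_j$ and
\begin{equation}\label{id}
 sG_k(s)=sG(s)+\e_k+\sum_{\lambda_j>\La}\frac{\lambda_jb_jc_j}{s+\lambda_j}.
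\end{equation}
We take $\beta=r+\frac32$. Lemma \ref{taub} with $f=1_{(1,\infty)}$ gives
\begin{equation}\label{eps}
 \La^{r+1/2}\e_k\to\frac{(-1)^{r+1}m_1}{\pi(r+\frac12)} .
\end{equation}

Let $r=1$. By (\ref{tv}),
$\sum_{\lambda_j>\La}\lambda_j|b_jc_j|\le C\La^{-1/2}$. So (\ref{id}) and
(\ref{Gas}) give, for $s\in\Sigma$ with $|s|\geq1$,
\[
 s^2G_k(s)=m_0+\e_ks+O(|s|^{-1/2}+\La^{-1/2}).
\]
If $\e_k>0$, then $|m_0+\e_ks|\ge m_0/\sqrt2$ on $\Sigma$, and Lemma
\ref{crit}(1) applies. If $\e_k<0$, the intermediate value theorem gives a
real zero
\begin{equation}\label{sk2}
 s_k\sim m_0/|\e_k|\ge c\La^{3/2},
\end{equation}
and Lemma \ref{crit}(2) applies. Together with (\ref{eps}) this proves (2).

Finally let $r\ge2$ and $m_1\ne0$. By (\ref{eps}), $\e_k$ is eventually
nonzero and of constant sign. Lemma \ref{taub} with
$f=\lambda1_{(1,\infty)}$ gives
\[
 \sum_{\lambda_j>\La}\lambda_jb_jc_j\sim-\frac{2r+1}{2r-1}\,\La\e_k,
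\]
and (\ref{tv}) gives
$\sum_{\lambda_j>\La}\lambda_j^2|b_jc_j|\le C\La^2|\e_k|$. Hence, as
$k\to\infty$ and $|s|/\La\to\infty$ in $\Sigma$, (\ref{id}) becomes
\begin{equation}\label{far}
 sG_k(s)=m_0s^{-r}\big(1+O(|s|^{-1/2})\big)
 +\e_k\Big(1-\Big(\frac{2r+1}{2r-1}+o(1)\Big)\frac\La s\Big).
\end{equation}
Put $B_k=(m_0/|\e_k|)^{1/r}\asymp\La^{1+1/(2r)}$ and $s=B_k\zeta$. Then
$sG_k(s)/|\e_k|$ tends locally uniformly to $\zeta^{-r}\pm1$, the sign being
that of $\e_k$. By Hurwitz' theorem there is a zero $s_k\sim B_k$ if $\e_k<0$,
and a zero $s_k\sim e^{i\pi/r}B_k$ if $\e_k>0$. This gives
$\re s_k\ge c\La$, except when $r=2$ and $\e_k>0$. In that case
$s_k\sim iB_k$, and (\ref{far}) at $s_k$ reads
\[
 s_k^2=-B_k^2\Big(1+\Big(\frac53+o(1)\Big)\frac\La{s_k}+O(B_k^{-1/2})\Big).
\]
Thus $s_k=iB_k+(\frac56+o(1))\La+O(B_k^{1/2})$. Since
$B_k^{1/2}\asymp\La^{5/8}$, we get $\re s_k\sim\frac56\La$. Lemma
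\ref{crit}(2) now completes the proof.
\end{proof}

Blow-up is also seen on individual smooth initial states.

\begin{cor}\label{data}
Assume the hypotheses of Theorem \ref{main}(3), or else that $a=2$ and
$m_1<0$. Let $y_0\in C_c^\infty(\Omega)$ satisfy $(A^ly_0,\gamma)\ne0$ for
some $l\ge0$. Then, for the standard scheme, $|y_k(t)|\to\infty$ for every
$t>0$.
\end{cor}

\begin{proof}
The zeros found above satisfy $\re s_k\ge c\La_k$ and
$|s_k|\le C\La_k^{3/2}$. The functionals $\ell_k(y)=(R(s_k)y,\gamma_k)$ are
uniformly bounded on $H$, and $\ell_k(g_k)=0$. Hence
$\ell_k(y_k(0))=\ell_k(y_0)$ and
\[
 \frac d{dt}\ell_k(y_k)=s_k\ell_k(y_k)-(y_k,\gamma_k)=s_k\ell_k(y_k).
\]
Since $|y_0-P_ky_0|=O(\La_k^{-N})$ for all $N$, (\ref{exp}) gives
$|\ell_k(y_0)|\ge c|s_k|^{-l-1}$ for the least $l$ as in the statement. So
$|y_k(t)|\ge c|s_k|^{-l-1}e^{t\re s_k}\to\infty$.
\end{proof}

\begin{rem}
Suppose that $\gamma,L\gamma,L^2\gamma,\dots$ are linearly independent in
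$\Omega$. This holds if $a$ is not an integer, since $L^l\gamma$ then has
exact order $d^{a-2l}$ at the boundary points where $\eta\ne0$. Because
$(A^ly_0,\gamma)=\int_\Omega y_0L^l\gamma$, we can choose $y_0$ satisfying
both Proposition \ref{idealprop}(3) and Corollary \ref{data}. In the cases
covered by the corollary, the heat equation then has a sliding motion from
$y_0$ with a continuous control, and its Galerkin approximations are unbounded
at every positive time.
\end{rem}

The instability can be removed by changing only the discrete surface.

\begin{teo}\label{riesz}
Under Hypothesis \ref{hyp}, the Riesz scheme converges for every $a>0$.
\end{teo}

\begin{proof}
By Proposition \ref{profile}, $\e_k\sim m_0\La_k^{-a/2}\ne0$. On $\Sigma$ we
have $|\Phi(\sigma)|=|1+\sigma|^{a/2}\ge c(1+|\sigma|)^{a/2}$. So (\ref{prof})
with $\delta$ small gives the hypothesis of Lemma \ref{crit}(1).
\end{proof}

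\begin{rem}
Both theorems also concern the plant itself. If $y$ solves (\ref{abs}), then
$P_ky$ solves (\ref{gal}) with the same control. Thus a controller whose
Galerkin sliding motion is unstable destabilises the heat equation as well. In
the convergent cases, the proof of Lemma \ref{crit}(1) applies with $R(s)y_0$
and $R(s)b$ in place of $R(s)P_ky_0$ and $R(s)g_k$. The motions of (\ref{abs})
on the transversal surfaces $(y,\gamma_k)=0$ then converge to (\ref{ideal}) for
positive times.
\end{rem}

\section{An application}\label{sec4}

We first consider a family for which every order is decided. Let $\Omega$ be
the unit ball of $\mathbb R^n$, let $q$ and $g$ be smooth with
$\int_\Gamma g>0$, and take $\gamma=(1-|x|^2)^a$. Then $\eta=(1+|x|)^a$. On
$\Gamma$ both $\eta$ and $\partial_\nu\eta$ are positive constants, and
$\kappa=n-1$. Hence $m_0>0$ and $m_1>0$. By Theorem \ref{main}, the standard
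scheme converges for $0<a\le2$ and blows up for every $a>2$.

When $a>2$ is not an even integer, the unstable exponent found above is, to
leading order, independent of the domain and of $q$, $g$ and $\eta$. For
instance, if $a=3$ then
\[
 \Phi(\tau^2)=1-\frac2\pi\Big(\frac{\tau^3}3-\tau+\arctan\tau\Big).
\]
The Galerkin sliding motion has an exponent $s_k\sim\sigma_0\La_k$, where
$\sigma_0\approx3.74$ is the positive zero of this function.

At the critical order $a=2$ the domain does matter. For $g=1$ and $\gamma=d^2$
near $\Gamma$, (\ref{mom}) gives $m_0=2|\Gamma|$ and
$m_1=2\int_\Gamma\kappa$. In the plane this is a topological invariant.

\begin{cor}
Let $\Omega\subset\mathbb R^2$ be a smooth bounded connected domain with $h$
holes, and let $q\in C^\infty(\overline\Omega)$. Let $g=1$, and let $\gamma$
be smooth and equal to $d^2$ near $\Gamma$. If $h=0$, the standard scheme
converges. If $h\ge2$, it blows up, and its sliding motion has a real exponent
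\[
 s_k\sim\frac{3|\Gamma|}{4(h-1)}\,\La_k^{3/2}.
\]
\end{cor}

\begin{proof}
By the Gauss--Bonnet formula, $\int_\Gamma\kappa=2\pi(1-h)$. Theorem
\ref{main}(2) gives $\La_k^{3/2}\e_k\to\frac83(1-h)$ and both conclusions. The
exponent follows from (\ref{sk2}).
\end{proof}

In all these examples the Riesz scheme converges. For $a=2$ it amounts to
multiplying the $j$-th retained coefficient of $\gamma$ by
$1-\lambda_j/\La_k$.

\section{Conclusions and future work}

Under Hypothesis \ref{hyp}, the Galerkin design of \cite{Lev05} with the
eigenfunction basis survives the loss of transversality when the weight
vanishes to order less than two. At order two the outcome is decided by the
sign of the boundary integral $m_1$, when this is not zero. Beyond order two
the design blows up, except possibly for even orders with $m_1=0$. A Riesz
mean of the weight gives convergence at every order.

For $a=2$ and $m_1=0$, as on a planar domain with one hole, we have only the
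criterion in terms of the sign of $\e_k$. For even $a\ge4$ and $m_1=0$ we make
no claim about the standard scheme. It remains to find the corresponding
thresholds for finite element bases, and to treat weights that vanish only
near the support of $g$, or to infinite order.

\end{document}
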